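# The Buffer Size Needed to Approach the Distortion-Rate Function of a Real-Valued Memoryless Source

Claude

*Autonomous unpublished manuscript*

**Abstract** — An encoder reads a real-valued memoryless source once and retains at most $B$ nats between samples. We ask how closely it can approach the distortion-rate function $D(R)$ under squared error. The source is assumed to have finite moments of all orders and at least three points of support, and $R$ and $D(R)$ are assumed positive. The least excess distortion is bounded above and below by multiples of $(\ln B)/B$ times the entropy of the source rounded to a step polynomially small in $B$. For the Gaussian source, and every other such source with a density, it has exact order $(\ln B)^2/B$, with the constant determined to within a factor of eight. It has order $(\ln B)/B$ if and only if the source is discrete with finite entropy, and in that case the constant is determined exactly. The converse allows variable-rate coding, any buffer management strategy, and a decoder with unlimited memory and delay.

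## I. INTRODUCTION

Suppose that independent standard Gaussian samples arrive one at a time, and that a channel carries one bit per sample. An encoder that sends each sign needs no memory and has mean squared error $1-2/\pi\approx0.363$. The Shannon limit is $1/4$. A vector quantizer of blocklength $n$ comes within $O((\ln n)/n)$ of this limit, but it must hold $n$ real numbers while the block fills. Rounding them to a step of $n^{-1/2}$ does little harm. The encoder then stores about $\frac12 n\ln n$ nats in order to transmit $n$ bits.

It seems better to quantize early and buffer the compressed description. Chou, Lookabaugh, and Gray [1] did this with optimally pruned tree-structured quantizers, whose words can be shortened when the buffer fills, and they measured distortion against buffer length [1, Fig. 12]. One could go further, and repeatedly refine, merge, or requantize whatever the buffer holds. We ask for the best curve of distortion against buffer length that any such system can have.

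The answer is that the wasteful-looking encoder of the first paragraph is optimal to within a constant factor. A Gaussian source requires a buffer of order $\eta^{-1}\ln^2(1/\eta)$ to come within $\eta$ of $D(R)$. For all the sources described in the abstract, the requirement is governed by the entropy of the finely rounded source, however low the channel rate may be.

For block codes on finite alphabets, Pilc [2] and Zhang, Yang, and Wei [3] showed under regularity conditions that the excess distortion is asymptotic to $|D'(R)|(\ln n)/(2n)$. Yang and Zhang [4] extended the upper bound to abstract alphabets. These results do not charge for the precision of stored samples, and their converse does not cover an encoder that never empties its memory. Buffer control for a given family of quantizers was studied by Farvardin and Modestino [5] and by Tse, Gallager, and Tsitsiklis [6]. There the benchmark is the operational performance of the family. Finite-state lossy encoders appear in [7] and [8], for real-time transmission and for individual sequences respectively. Memory has also been traded against performance in one-pass lossless compression [9], and in streaming mean estimation [10], where an extra logarithmic factor likewise occurs.

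Our approach is to put a price on forgetting. Suppose the encoder merges $n$-sample inputs that differ appreciably in many coordinates. The eventual reproduction then becomes partly predictable, in a way that the output of the optimal test channel is not. We show that this costs a positive multiple of $\ln n$ nats, whatever the encoder does afterwards. One step bounds the mass of a set by producing many nearly disjoint perturbations of it. This is a classical anticoncentration device, and Eldan and Lee [11] used a related perturbation for smoothed Gaussian densities.

Section II defines the operational distortion-rate function of a buffered encoder and states the theorem. Section III reduces the converse to a single window of samples, and Section IV treats that window. Section V constructs the code, and Section VI gives applications. The lemmas are proved in the Appendix.

## II. THE OPERATIONAL DISTORTION-RATE FUNCTION

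Rates, entropies, and buffer sizes are measured in nats. Let $X_1,X_2,\ldots$ be independent copies of a real random variable $X$ with law $P$. Throughout, *$P$ has finite moments of all orders and at least three points in its support, distortion is squared error, and $R>0$ is fixed with $D(R)>0$.* The letters $c$ and $C$ denote positive constants that do not depend on the buffer size or the code.

We use Csiszár's characterization of the rate-distortion function [12]; see also [13]. Let $-\lambda<0$ be the slope of that function at $D(R)$. There is a probability measure $q$ on $\mathbb R$ such that, with

$$Z(x)=\int e^{-\lambda(x-y)^2}q(dy),\qquad f(x,y)=\frac{e^{-\lambda(x-y)^2}}{Z(x)},$$

the test channel $f(x,y)\,q(dy)$ has output law $q$, mutual information $R$, and distortion $D(R)$. Moreover,

$$Ef(X,y)\le1\ \text{ for every }y,\qquad J:=-E\ln Z(X)=R+\lambda D(R). \tag{1}$$

Clearly $ce^{-2\lambda x^2}\le Z(x)\le1$. Putting $\Lambda(x)=\ln\int e^{2\lambda xy-\lambda y^2}q(dy)$, we have

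$$f(x,y)=e^{2\lambda xy-\lambda y^2-\Lambda(x)},\qquad|\Lambda(x)|\le\lambda x^2+C. \tag{2}$$

Since $R>0$, the measure $q$ is not a point mass, so $\Lambda$ is strictly convex.

An encoder with buffer size $B$ is a sequence of measurable maps

$$(M_t,S_t)=\phi_t(X_t,S_{t-1},M_1,\ldots,M_{t-1}),\qquad 1\le t\le N.$$

Here $S_0$ is fixed, the state $S_t$ lies in a set of at most $e^B$ elements, and the output $M_t$ is a binary string, possibly empty. The encoder may consult its clock, its codebooks, and its past outputs free of charge.

We require only that $H(M_1,\ldots,M_N)\le NR$. This covers both a fixed-rate channel and an instantaneous variable-length code of average rate $R$. The reproduction $(Y_1,\ldots,Y_N)$ is any function of all the outputs. Define

$$\hat D_B(R)=\liminf_{N\to\infty}\ \inf\ \frac1N\sum_{t=1}^NE(X_t-Y_t)^2,$$

where the infimum is over all such codes.

For real $k\ge1$, let $H_k$ be the entropy of $\lfloor kX\rfloor$. Then $H_k\le\ln k+C$. Also $H_k\to H(X)$ as $k\to\infty$, where $H(X)=\infty$ if $X$ is not discrete. Since $D(R)>0$, we have $H(X)>R$.

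**Theorem:** Under the assumptions above, for each fixed $\alpha\in(0,1/4)$, as $B\to\infty$,

$$\Big(\frac12-2\alpha-o(1)\Big)H_{B^\alpha}\frac{\ln B}{B}\ \le\ \lambda\big[\hat D_B(R)-D(R)\big]\ \le\ \Big(\frac12+o(1)\Big)H_{\sqrt B}\,\frac{\ln B}{B}. \tag{3}$$

The upper bound is achieved over a fixed-rate channel by an encoder that does not consult its past outputs.

## III. WINDOWS AND THEIR LAGRANGIAN COST

Fix $\alpha$, and fix $\epsilon>0$ with $2\alpha+5\epsilon<1/2$. Set

$$k=B^\alpha,\qquad n=\Big\lceil\frac{B}{(1-3\epsilon)H_k}\Big\rceil. \tag{4}$$

Then $\ln n\sim\ln B$ and $k=n^{\alpha+o(1)}$.

Cut the source into windows of $n$ samples. Consider one window, and condition on all earlier samples. Write $\mathbf X\sim P^n$ for the samples in the window, $F$ for the outputs emitted during it, $S$ for the state at its end, and $M$ for the entire output sequence. We use only the following properties.

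- $F$ and $S$ are functions of $\mathbf X$, and $S$ takes at most $e^B$ values.
- $F$ is also a function of $M$.
- $\mathbf X\to(F,S)\to M$ is a Markov chain, because later samples are independent of $\mathbf X$.

Let $y(M)\in\mathbb R^n$ be the reproduction of the window. Its *cost* is

$$\kappa=I(\mathbf X;M)+\lambda E\|\mathbf X-y(M)\|^2-nJ.$$

This cost is a relative entropy. Let $\mu$ be the law of $(\mathbf X,M)$, let $w$ be the law of $M$, and put

$$f_m(x)=\prod_{j=1}^nf(x_j,y_j(m)),\qquad Q(dx,m)=w(m)f_m(x)P^n(dx).$$

By (1), $Q$ has total mass at most one and $\kappa=\int\ln(d\mu/dQ)\,d\mu$. Hence $\kappa\ge0$. The log-sum inequality gives, for every event $G$,

$$\kappa\ge\mu(G)\ln\frac1{Q(G)}-\ln2. \tag{5}$$

Section IV proves that, uniformly over codes and conditioning values,

$$\kappa\ge\Big(\frac12-2\alpha-5\epsilon-o(1)\Big)\ln n. \tag{6}$$

This implies the lower bound in (3). By the chain rule, the conditional mutual informations of the windows sum to at most $H(M)\le NR$. So for a code with distortion $D_1$, the expected costs sum to at most $N\lambda[D_1-D(R)]$. There are $\lfloor N/n\rfloor$ full windows, and the remaining partial window has nonnegative cost. Let $N\to\infty$, substitute (4), and recall that $\epsilon$ is arbitrarily small.

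## IV. THE COST OF FORGETTING

We may assume $\kappa\le\ln n$. By (5), it suffices to find an event $G$ with

$$\mu(G)=1-o(1),\qquad Q(G)\le n^{-1/2+2\alpha+5\epsilon+o(1)}. \tag{7}$$

### A. Good Pairs

Let $A=(\ln n)^{1/4}$ and $A'=(\ln n)^{2/3}$. If $H(X)=\infty$, let $K=[-A,A]$. Otherwise let $K$ be the set of atoms in $[-A,A]$ having probability at least $1/\ln n$. In both cases $P(K)\to1$. Write $P_K=P(\cdot\mid K)$. By (2), there is a number $L=n^{o(1)}$ such that

$$L^{-1}\le\frac{f(z,y)}{f(a,y)}\le L\qquad(a,z\in K,\ |y|\le A'). \tag{8}$$

For a function $g:K\to[-1,1]$ and a point $a\in K$, define

$$\sigma(g;a,y)=\int g(z)\Big[\frac{f(z,y)}{f(a,y)}-1\Big]P_K(dz).$$

For an array $g=(g_1,\ldots,g_n)$ of such functions and vectors $x,y\in\mathbb R^n$, define the *score*

$$\sigma(g;x,y)=\sum_{j:\,x_j\in K}\sigma(g_j;x_j,y_j).$$

If $y$ were drawn from the optimal test channel with input $x$, every summand would have mean zero. A large score therefore signals a departure from that channel.

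Call $(x,m)$ *good* if, with $y=y(m)$:

- (G1) $|y_j|\le A'$ whenever $x_j\in K$;
- (G2) $|\sigma(\mathbf 1;x,y)|\le n^{1/2+\epsilon}$, where $\mathbf 1$ is the array of constant functions $1$;
- (G3) $r(x):=\sum_{m'}w(m')f_{m'}(x)\le n$.

By Lemma 1 of the Appendix, the good pairs have $\mu$-probability $1-o(1)$.

### B. Two Kinds of Small Sets

A *probe* is a measurable rule assigning an array $g^x$ to each $x$. Put $s=n^{1-\alpha-\epsilon}$. The set of good pairs with $\sigma(g^x;x,y(m))\ge s$ is called the *probe set* of this rule. On it, the direction in which the reproduction departs from the test channel can be predicted from $x$ alone.

Let $O(x)$ record the positions and values of the coordinates of $x$ outside $K$. Given $O(\mathbf X)$, the other coordinates are independent with law $P_K$. Call $x$ *light* if

$$\Pr\{F(\mathbf X)=F(x)\mid O(\mathbf X)=O(x)\}\le e^{-\epsilon nH_k},$$

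and *heavy* otherwise. A light input is one about which much has been transmitted before the window ends. Let $G_0$ be the set of good pairs $(x,m)$ such that $x$ is light and $x$ and $m$ determine the same value of $F$.

Lemmas 2 and 3 show that every probe set has $Q$-measure at most

$$Cn^{-1/2+2\alpha+5\epsilon}, \tag{9}$$

and that the same holds for $G_0$ when $H(X)<\infty$.

When $H(X)=\infty$, light inputs are negligible. Indeed $H(F)\le I(\mathbf X;M)\le nJ+\ln n$, so Markov's inequality bounds their probability by $(nJ+\ln n)/(\epsilon nH_k)=o(1)$.

### C. Covering the Heavy Inputs

Call $x$ and $\tilde x$ *far* if $O(x)=O(\tilde x)$ and $|x_j-\tilde x_j|\ge1/k$ for at least $n/\ln^2n$ indices $j$. Lemma 4 assigns to each far ordered pair two arrays $g^{x,\tilde x}$ and $h^{x,\tilde x}$ such that, for every $y$ satisfying (G1),

$$\max\big\{\sigma(g^{x,\tilde x};x,y),\ \sigma(h^{x,\tilde x};x,y),\ \sigma(-g^{x,\tilde x};\tilde x,y)\big\}\ge s. \tag{10}$$

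For pairs that are not far, take both arrays to be zero.

Given $y$, say that $\tilde x$ *exposes* $x$ if one of the arrays $g^{x,\tilde x}$, $h^{x,\tilde x}$, $-g^{\tilde x,x}$ has score at least $s$ at $(x,y)$. By (10), under (G1) at least one member of every far pair exposes the other.

Let $U=(O,F,S)$, evaluated at $\mathbf X$, and let $p=\lceil\ln n\rceil$. Put $\mathbf X^1=\mathbf X$. Generate $\mathbf X^2,\ldots,\mathbf X^p$ independently from the conditional law of $\mathbf X$ given $U$, as functions of $U$ and of a random variable $\omega$ independent of $(\mathbf X,M)$. Because $\mathbf X\to U\to M$ is Markov, the $p$ vectors are exchangeable given $(U,M)$. Both heaviness and (G1) are determined by $(U,M)$.

By Lemma 5 and a union bound, the probability that $\mathbf X$ is heavy and some two of the $p$ vectors are not far is $o(1)$. If all pairs are far and (G1) holds, at most one of the vectors is exposed by none of the others. Exchangeability therefore gives

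$$\Pr\{\mathbf X\text{ is heavy, (G1) holds, and no }\mathbf X^i\text{ exposes }\mathbf X\}\le\frac1p+o(1).$$

Fix a value of $\omega$ for which this inequality holds. Each $\mathbf X^i$ is now a function of $\mathbf X$, so the arrays in the definition of exposure form $3(p-1)$ probes. Let $G$ be the union of their probe sets, together with $G_0$ if $H(X)<\infty$. Then $\mu(G)=1-o(1)$, and (9) gives the second half of (7). This proves (6) and the lower bound in (3).

## V. THE CODE

Now take $k=\sqrt B$, and let $n$ be the largest integer with $nH_k+n^{2/3}+\ln4\le B$. Then $n\sim B/H_k$ and $n/k^2=O(1)$. An event will be called *rare* if its probability decays faster than every power of $n$.

### A. Use of the Buffer

The encoder works in blocks of $n$ samples and rounds each sample to $u_j=\lfloor kX_j\rfloor$. It stores $(u_1,\ldots,u_j)$ as long as this prefix has probability at least $\exp(-jH_k-n^{2/3})$. Otherwise it stores an overflow flag for the rest of the block.

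Overflow is rare. Separating the cases $|X|>e^{t/2}$ and $|X|\le e^{t/2}$ shows that the self-information of $u_j$ exceeds $t$ with probability at most $Cke^{-t/2}$. Its $i$th moment is therefore $O(\ln^in)$ for every $i$. Rosenthal's inequality and a union bound over $j$ prove the claim.

At the end of a block the encoder selects an index of $\lfloor nR/\ln2\rfloor$ bits, which it sends during the next block. The channel carries $\lfloor tR/\ln2\rfloor-\lfloor(t-1)R/\ln2\rfloor$ bits at time $t$. After $j$ samples of a block, the unsent bits and the stored prefix together take at most

$$2e^{(n-j)R}\big(e^{jH_k+n^{2/3}}+1\big)\le e^B$$

values, since $H_k\ge R$ for large $B$. The last one or two blocks are not delivered, which is immaterial as $N\to\infty$.

### B. Distortion

Let $V_j=E[X_j\mid u_j]$. The codebook consists of the zero vector and at least $e^{nR}/4$ independent draws from $q^n$. The encoder selects the codeword $\mathbf Y$ nearest to $\mathbf V$, or zero after an overflow. Since $\mathbf Y$ depends only on the $u_j$ and the codebook,

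$$E\|\mathbf X-\mathbf Y\|^2=nE(X_1-V_1)^2+E\|\mathbf V-\mathbf Y\|^2. \tag{11}$$

For $\beta\in[\lambda/2,2\lambda]$, let $W_\beta(dy\mid v)$ be the probability measure proportional to $e^{-\beta(v-y)^2}q(dy)$. It gives $\{|y-v|>t\}$ probability at most $Ce^{2\beta v^2-\beta t^2}$. Its $i$th absolute moment is therefore $O(1+|v|^i)$. In particular, $\Lambda''(v)\le C(1+v^2)$. Taylor's formula and $E[X_1-V_1\mid u_1]=0$ now give

$$\lambda E(X_1-V_1)^2-E\ln Z(V_1)=J+E\Lambda(X_1)-E\Lambda(V_1)=J+O(k^{-2}). \tag{12}$$

For $v\in\mathbb R^n$, put

$$\Gamma(\beta)=-\sum_j\ln\int e^{-\beta(v_j-y)^2}q(dy),\qquad\Psi(\beta)=\Gamma(\beta)-\beta\Gamma'(\beta),\qquad\zeta=\frac{\Psi(\lambda)-nR}{\sqrt n}.$$

Under $\prod_jW_\beta(\cdot\mid v_j)$, the distortion $\|v-y\|^2$ has mean $\Gamma'(\beta)$ and variance $-\Gamma''(\beta)$.

The quantity $\Psi(\lambda)$ is a sum of one-letter terms. The one-letter function has a polynomially bounded derivative and has mean $R$ at $X$. Its mean at $V_1$ is thus $R+O(1/k)$. Hence $\zeta$, evaluated at $\mathbf V$, has bounded moments of every order.

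The one-letter variance of the distortion is continuous in $(v_j,\beta)$. It vanishes for at most one value of $v_j$, because $q$ is not a point mass. It is therefore bounded below near some point of the support of $P$. Consequently, outside a rare event, $|\zeta|\le n^{1/4}$ and the following hold for all $\beta\in[\lambda/2,2\lambda]$: we have $cn\le-\Gamma''(\beta)\le Cn$, and the third absolute central moments of the $n$ distortion terms sum to at most $Cn$.

Take such a $v$. Since $\Psi'=-\beta\Gamma''$, we can choose $\beta$ with

$$\Psi(\beta)=nR-\tfrac12\ln n-2\ln\ln n,\qquad n(\beta-\lambda)^2\le C(1+\zeta^2).$$

By the Berry–Esseen theorem, for a large enough constant $C_1$, the event

$$\Gamma'(\beta)\le\|v-y\|^2\le\Gamma'(\beta)+C_1$$

has tilted probability at least $c/\sqrt n$. Its $q^n$-probability is then at least $ce^{-\Psi(\beta)}/\sqrt n=ce^{-nR}\ln^2n$. So, outside a further rare event, some codeword lies in it. In that case, and in the absence of overflow,

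$$\begin{aligned}\lambda\|v-\mathbf Y\|^2&\le\Gamma(\beta)+(\lambda-\beta)\Gamma'(\beta)-\Psi(\beta)+C\\&\le\Gamma(\lambda)-nR+\tfrac12\ln n+2\ln\ln n+C(1+\zeta^2).\end{aligned}$$

Always $\|v-\mathbf Y\|\le\|v\|$, so by the Cauchy–Schwarz inequality the rare events change the expectations of both sides by $o(1)$. Combining this bound with (1), (11), and (12) gives

$$\lambda E\|\mathbf X-\mathbf Y\|^2\le n\lambda D(R)+\tfrac12\ln n+O(\ln\ln n).$$

Some fixed codebook does at least as well as this average. Since $n\sim B/H_k$, the upper bound in (3) follows.

## VI. APPLICATIONS

The assumptions of Section II remain in force.

### A. Gaussian and Other Continuous Sources

Suppose the source has information dimension $d=\lim H_k/\ln k>0$. Taking $\alpha=1/8$ in (3) gives

$$\Big(\frac d{32}-o(1)\Big)\frac{\ln^2B}B\le\lambda\big[\hat D_B(R)-D(R)\big]\le\Big(\frac d4+o(1)\Big)\frac{\ln^2B}B. \tag{13}$$

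Rényi [14] showed that, when $H_1<\infty$, a source with a density has $d=1$. For a mixture of a discrete law and a density, $d$ is the weight of the density. Thus (13) covers uniform, Laplacian, Gaussian-mixture, and sparse Gaussian sources.

For a Gaussian source $\lambda=1/(2D(R))$. At every positive rate, therefore,

$$\Big(\frac1{16}-o(1)\Big)\frac{\ln^2B}B\le\frac{\hat D_B(R)}{D(R)}-1\le\Big(\frac12+o(1)\Big)\frac{\ln^2B}B.$$

### B. Discrete Sources

If $H(X)<\infty$, both entropies in (3) tend to $H(X)$. Letting $\alpha\to0$ gives the exact asymptotic formula

$$\hat D_B(R)-D(R)\sim\frac{H(X)}{2\lambda}\,\frac{\ln B}B. \tag{14}$$

It is thus asymptotically optimal to store the source losslessly until the buffer is full, and only then to quantize it.

If $H(X)=\infty$, the lower bound shows that $B[\hat D_B(R)-D(R)]/\ln B\to\infty$. The order $(\ln B)/B$ therefore characterizes the sources of finite entropy.

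### C. Buffered Tree-Structured Quantization

The converse uses the bound on the state only at the ends of windows. It therefore also holds when the encoder receives exact vectors of any fixed dimension: round $n$ in (4) up to a multiple of that dimension.

This includes the system of [1], whose queue of at most $b$ bits has fewer than $2^{b+1}$ states. It also includes every variant that changes the pruned subtree with the buffer level, shortens words already in the queue, or jointly requantizes the stored descriptions. None of these can improve on the order in (13) or the constant in (14).

## VII. CONCLUSIONS

We have bounded the distortion of an arbitrary buffered encoder, for real memoryless sources under squared error and the assumptions of Section II. Discarding polynomially fine detail about a window of $n$ samples costs order $\ln n$ nats, which is the same order as quantizing the window outright. The buffer requirement is therefore set by the entropy of the finely rounded source. Continuous sources need more memory than discrete sources of finite entropy, by a logarithmic factor.

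The constant in (13) remains undetermined. The converse detects forgetting at steps larger than about $n^{-1/4}$, whereas the code retains steps of about $n^{-1/2}$. Sources with memory are not treated here.

## APPENDIX

The lemmas below complete Section IV and use its notation. We assume $\kappa\le\ln n$ and $n$ large. The number $L=n^{o(1)}$ may be enlarged finitely many times.

Let $T_\tau$ be the Markov kernel that replaces each coordinate lying in $K$, independently with probability $\theta=1-e^{-\tau}$, by a fresh draw from $P_K$. These kernels form a semigroup, are reversible for $P^n$, and preserve $O$. Put

$$\tau_0=n^{-1+2\alpha+3\epsilon},\qquad\tau_1=n^{-1/2-2\epsilon}.$$

**Lemma 1:** The good pairs have $\mu$-probability $1-o(1)$. If $(x,m)$ is good and $0\le\tau\le\tau_1$, then $\frac12\le T_\tau f_m(x)/f_m(x)\le2$.

*Proof:* By (1) and the lower bound on $Z$, the $Q$-measure of the failure of (G1) is at most

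$$Cn\,e^{2\lambda A^2-\lambda(A'-A)^2}\le e^{-c(\ln n)^{4/3}}.$$

Fix $m$, and let $\xi_j=1\{x_j\in K\}\,\sigma(1;x_j,y_j)$. Under the normalization of $f_mP^n$, the $\xi_j$ are independent with mean zero. Those with $|y_j|\le A'$ are bounded by $L$, and the others vanish under (G1). By Hoeffding's inequality, the set where (G1) holds and (G2) fails has $Q$-measure at most $2\exp(-n^{2\epsilon}/(2L^2))$.

By (5), both exceptional sets have $\mu$-probability $o(1)$. Since $\int r\,dP^n\le1$, condition (G3) fails with $\mu$-probability at most $1/n$.

Finally, on a good pair,

$$\ln\frac{T_\tau f_m(x)}{f_m(x)}=\sum_j\ln(1+\theta\xi_j)=O\big(\theta n^{1/2+\epsilon}+\theta^2nL^2\big)=o(1).\qquad∎$$

For a set $G$ of good pairs, define its *return mass*

$$\rho_\tau(G)=\sum_mw(m)\iint P^n(dx)\,T_\tau(x,dx')\,f_m(x')\,1_G(x,m)\,1_G(x',m).$$

**Lemma 2:** If $\rho_\tau(G)\le1/n$ for all $\tau\in[\tau_0,\tau_1]$, then $Q(G)\le8\tau_0/\tau_1$.

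*Proof:* Start $(\mathbf X_0,M)$ from the measure $Q$. Hold $M$ fixed and let $\mathbf X_\tau$ evolve by $T_\tau$. By reversibility, $(\mathbf X_\tau,M)$ has measure $w(m)\,T_\tau f_m(x)\,P^n(dx)$.

Let $\ell=\lfloor\tau_1/\tau_0\rfloor\le\sqrt n$, and consider the events $\{(\mathbf X_{i\tau_0},M)\in G\}$ for $0\le i<\ell$. By Lemma 1, each has mass at least $Q(G)/2$.

For $i<i'$, write $x'$ for the earlier position and $x$ for the later one. Lemma 1 and reversibility bound the mass of the intersection of the two events by $2\rho_{(i'-i)\tau_0}(G)\le2/n$. The total mass is at most one, so Bonferroni's inequality gives

$$1\ge\ell Q(G)/2-\ell^2/n.$$

Hence $Q(G)\le4/\ell$. ∎

**Lemma 3:** Every probe set satisfies the hypothesis of Lemma 2. If $H(X)<\infty$, so does $G_0$.

*Proof:* Let $G$ be the probe set of $x\mapsto g^x$, and let $\tau\in[\tau_0,\tau_1]$. Define

$$\Phi(x,x')=\sum_{j:\,x'_j\ne x_j}g^x_j(x'_j).$$

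Let $\mathcal C$ be the set of $(x,x')$ for which $\Phi(x,x')$ exceeds its mean under $T_\tau(x,\cdot)$ by at least $\theta s/2$.

For $(x,m)\in G$, consider also the tilted law

$$T^m_\tau(x,dx')=\frac{T_\tau(x,dx')f_m(x')}{T_\tau f_m(x)}.$$

This is a product measure. Under it, a coordinate $x_j\in K$ moves to a point $z\ne x_j$ according to the measure

$$\frac{\theta}{1+\theta\xi_j}\,\frac{f(z,y_j)}{f(x_j,y_j)}\,P_K(dz).$$

The integrand defining the score vanishes at $z=x_j$. Tilting therefore raises the mean of $\Phi$ by

$$\theta\,\sigma(g^x;x,y(m))+O(\theta^2nL^2)\ge\tfrac34\theta s.$$

Under either law, $\Phi$ is a sum of independent terms bounded by one, with total variance at most $2\theta nL$. Since $\theta s^2/(nL)\ge n^{\epsilon-o(1)}$, Bernstein's inequality gives two bounds:

- for every $x$, the probability of $\mathcal C$ under $T_\tau(x,\cdot)$ is at most $\exp(-n^{\epsilon/2})$;
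- for every $(x,m)\in G$, the probability of the complement of $\mathcal C$ under $T^m_\tau(x,\cdot)$ is at most $\exp(-n^{\epsilon/2})$.

Split $\rho_\tau(G)$ accordingly. On $\mathcal C$, use (G3) in the form

$$\sum_mw(m)f_m(x')1_G(x',m)\le n. \tag{15}$$

Off $\mathcal C$, use $T_\tau f_m(x)\le2f_m(x)$ and the fact that $Q$ has mass at most one. Together these give $\rho_\tau(G)\le(n+2)\exp(-n^{\epsilon/2})\le1/n$.

For $G_0$ we use hypercontractivity [15]. On a finite probability space with least mass $p_*$, the resampling semigroup has logarithmic Sobolev constant $\gamma=(1-2p_*)/\ln(1/p_*-1)$. On any power of that space, it follows that $\|T_\tau\varphi\|_2\le\|\varphi\|_{1+e^{-4\gamma\tau}}$. Apply this at time $\tau/2$ to the indicator of a set of probability $b$. The probability that a stationary pair at time separation $\tau$ lies entirely in the set is then at most $b^{1+\tanh(\gamma\tau)}$.

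For $P_K$ we have $p_*\ge1/\ln n$, so $\gamma\ge c/\ln\ln n$. A contribution to $\rho_\tau(G_0)$ requires $x$ and $x'$ to be light and to have the same value of $F$. Condition on $O$, sum the preceding bound over the light values of $F$, and use (15). This gives

$$\rho_\tau(G_0)\le n\exp\{-\epsilon nH_k\tanh(\gamma\tau_0)\}\le1/n.\qquad∎$$

**Lemma 4:** To each far ordered pair $(x,\tilde x)$ one can measurably assign arrays $g^{x,\tilde x}$ and $h^{x,\tilde x}$ such that (10) holds for every $y$ satisfying (G1).

*Proof:* First consider one coordinate. Let $a,b\in K$ with $|a-b|\ge1/k$, and let $|y|\le A'$. Put

$$y_0=\frac{\Lambda(b)-\Lambda(a)}{2\lambda(b-a)},\qquad t=y-y_0.$$

By (2), $f(b,y)/f(a,y)=e^{2\lambda(b-a)t}$. Convexity and the bound on $\Lambda$ over $[-2A,2A]$ give $|y_0|\le CA\le A'$.

Fix three disjoint compact intervals, each of positive $P$-probability. For large $n$ each has $P_K$-probability at least $c$. In particular, the variance of $P_K$ is bounded below.

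Let $\nu(dz)=[f(z,y_0)/f(a,y_0)]P_K(dz)$, and let $\bar z$ be the barycenter of $\nu$. Choose $g(z)=\operatorname{sgn}(b-a)(z-\bar z)/(2A)$. Since $\int g\,d\nu=0$,

$$\sigma(g;a,y)-\sigma(g;b,y)=\big(1-e^{-2\lambda(b-a)t}\big)\,e^{2\lambda(\bar z-a)t}\int g(z)\big(e^{2\lambda(z-\bar z)t}-1\big)\nu(dz).$$

The first factor and the integral both have the sign of $(b-a)t$. All exponents are $O(AA')=o(\ln n)$. Using $|e^u-1|\ge|u|e^{-|u|}$, (8), and the lower bound on the variance, we obtain

$$\sigma(g;a,y)+\sigma(-g;b,y)\ge\frac{t^2}{kL}. \tag{16}$$

A second function handles small $t$. Let $\varphi(z)=\ln[f(z,y_0)/f(a,y_0)]$ and $h=\operatorname{sgn}\varphi$. The function $\varphi$ is an affine function minus $\Lambda$. Choose one point from each of the three intervals. By strict convexity of $\Lambda$ and compactness, the value of $\varphi$ at the middle point exceeds the chord through the outer points by at least some $c_1>0$. This constant does not depend on $a$, $b$, or $n$.

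Hence $|\varphi|\ge c_1/2$ throughout at least one of the intervals, and so

$$\sigma(h;a,y_0)=\int|e^\varphi-1|\,dP_K\ge c_2>0.$$

By (2) and (8), after enlarging $L$, the function $\sigma(h;a,\cdot)$ is $L$-Lipschitz on $[-A',A']$. Thus

$$\sigma(h;a,y)\ge c_2-L|t|\ge\frac{c_2}2-\frac{L^2t^2}{2c_2}.$$

Combining this with (16) gives, for all $|y|\le A'$,

$$\sigma(h;a,y)+\frac{kL^3}{2c_2}\big[\sigma(g;a,y)+\sigma(-g;b,y)\big]\ge\frac{c_2}2. \tag{17}$$

Use these functions with $(a,b)=(x_j,\tilde x_j)$ at each index where $|x_j-\tilde x_j|\ge1/k$, and use zero elsewhere. Summing (17) over at least $n/\ln^2n$ indices shows that one of the three scores in (10) is at least $cn/(kL^3\ln^2n)=n^{1-\alpha-o(1)}$. This exceeds $s$. ∎

**Lemma 5:** Let $\mathbf X$ and $\tilde{\mathbf X}$ be conditionally independent and identically distributed given $U$. The probability that $\mathbf X$ is heavy and the two vectors are not far is $O(n^{-1}\ln^2n)$.

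*Proof:* For $a\in K$, let $\pi(a)=P_K\{z:|z-a|<1/k\}$ and $\iota(a)=\min\{-\ln\pi(a),\ln n\}$. Put $\iota=0$ outside $K$. We first show that

$$E\iota(X)\ge(1-o(1))H_k. \tag{18}$$

If $H(X)<\infty$, then $\iota(a)\to-\ln P\{a\}$ at every atom, and (18) follows from Fatou's lemma.

Suppose $H(X)=\infty$, and let $p_u=P_K\{z:\lfloor kz\rfloor=u\}$. For $a$ in cell $u$ we have $p_u\le\pi(a)\le p_{u-1}+p_u+p_{u+1}$. By Jensen's inequality,

$$-\int\ln\pi\,dP_K\ge H(\lfloor kX\rfloor\mid X\in K)-\ln3.$$

Truncation at $\ln n$ affects only cells with $p_u<1/n$. There are at most $2Ak+2$ cells, so truncation removes at most $(2Ak+2)(\ln n)/n=o(1)$.

The moment assumption gives $P(K^c)=o(1/\ln n)$, and $H_1$ is finite. Hence

$$P(K^c)H(\lfloor kX\rfloor\mid X\notin K)\le P(K^c)\ln(k+2)+H_1=O(1).$$

It follows that $E\iota(X)\ge H_k-O(1)$. This proves (18), because $H_k\to\infty$.

Call $x$ *typical* if $\sum_j\iota(x_j)\ge(1-\epsilon)nH_k$. By (18) and Chebyshev's inequality, $\mathbf X$ is atypical with probability $O(n^{-1}\ln^2n)$.

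Condition on $O$. For typical $x$, let $\mathcal N(x)$ be the set of vectors with the same value of $O$ that are not far from $x$. A union bound over the sets of fewer than $n/\ln^2n$ exceptional indices gives

$$\Pr\{\mathcal N(x)\mid O\}\le e^{o(n)}\exp\Big\{-\sum_j\iota(x_j)+\frac n{\ln n}\Big\}\le e^{-(1-\epsilon)nH_k+o(n)}.$$

Given $O$, there are at most $e^{\epsilon nH_k}$ heavy values of $F$. By (4), there are therefore at most $e^{(1-2\epsilon)nH_k}$ heavy values of $(F,S)$.

Consider one such value, with conditional probability $b>0$. Given that value and a typical $\mathbf X=x$, the probability that $\tilde{\mathbf X}\in\mathcal N(x)$ is at most $b^{-1}\Pr\{\mathcal N(x)\mid O\}$. The value thus contributes at most $e^{-(1-\epsilon)nH_k+o(n)}$ to the probability in question. Summing over the heavy values gives $e^{-\epsilon nH_k+o(n)}$, which is exponentially small. ∎
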